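# Planning From State Differences Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a binary Markov Decision Process, a greedy policy depends on a value function only through the differences between sibling states. We ask whether features which represent these differences exactly, for the optimal value function, make a good policy easy to find. They do not. With $d$ features and effective horizon $H$, every method needs $\exp(\Omega(\min\{d,H\}))$ queries, even with two actions, known deterministic transitions and deterministic rewards. The exponent is optimal up to a constant factor for $d\ge H$, and up to a factor $\log H$ otherwise. By contrast, polynomially many queries are known to suffice when the values themselves are represented. We then consider features which are exact on all pairs of states with a common ancestor at most $k$ steps back. For $k=o(H^2/\log H)$ and discount factor $\alpha$, the least loss attainable with polynomially many queries is of order $\alpha^kH$.

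## 1 Introduction

Weaver and Baxter [1] showed that TD($\lambda$) can improve its estimates of state values while making its policy worse. Their remedy, STD($\lambda$), trains a linear approximator on differences between *siblings*, the two possible successors of a state. They contrast it with differential training [2], which fits differences between arbitrary pairs of states, although most such pairs are never compared by a policy.

As a matter of representation, the case for siblings is strong. Suppose one pair of siblings has values 10 and 5, and another has values 110 and 105. An approximator need only produce the number 5, however complicated the source of the extra 100. But the Bellman equation compares a state with its successors, and these are not siblings. An approximator which discards the extra 100 may be unable to check its own weights.

We therefore ask what happens in the most favourable case. *If the features represent every sibling difference of the optimal value function exactly, can a good policy be found efficiently? If not, which other differences are needed?*

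In section 2 we give a simple system whose values contain a term which no sibling difference reveals. Section 3 turns this into a general construction of hard problems. In section 4 we combine it with an error-correcting code to obtain the exponential lower bound (Theorem 1), and show that the bound is nearly tight. Section 5 determines how much is gained from more distant relatives (Theorem 2).

### 1.1 Previous work on Differences and Linear Planning

Learning differences in place of values goes back at least to advantage updating [3], and continues in direct advantage estimation [4] and relative value learning [5]. Zhan et al. [6] assume linear optimal advantages, but their learner is given comparisons generated from those advantages. Narang et al. [7] ask whether it suffices to estimate differences between policies in tabular problems.

Without features, planning requires a search exponential in the horizon [8]. When the optimal values are linear and the number of actions is fixed, the TensorPlan algorithm [9] needs only polynomially many queries, although computational barriers remain [10].

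The closest work is the pair of lower bounds by Weisz, Amortila and Szepesvári [11] and Weisz, Szepesvári and György [12]. From them we take the idea of making the agent guess a hidden vector over repeated rounds, while the dependence of the values on that vector shrinks. We compare the results in section 5.3.

## 2 Hiding Value From Siblings

Write $z_+=\max\{z,0\}$, and ignore discounting for the moment. A *bet* $\ell$, offered at a state worth $F$, is a choice between two successors:

$$F-\ell_++\ell\quad\text{(accept)},\qquad F-\ell_+\quad\text{(decline)}.$$

The better successor is worth $F$, and the sibling difference is $\ell$. After bets $\ell_1,\ell_2,\dots$, of which those in a set $A$ were accepted, the worth is

$$F-\sum_i(\ell_i)_++\sum_{i\in A}\ell_i. \tag{1}$$

The features must represent each $\ell_i$, but need not represent $(\ell_i)_+$.

Now let $\chi_1,\dots,\chi_n\in\{0,1\}$ be unknown, with mean $X$. For an integer $R\le n$, offer the bets

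$$\ell_j=\frac{\chi_j-X}{n}\quad(1\le j\le n),\qquad \ell_{n+i}=\frac{2nX-2i+1}{n^2}\quad(1\le i\le R). \tag{2}$$

The positive parts of the first group sum to $X(1-X)$. If $nX\le R$, those of the second group sum to $X^2$, since their numerators are the first $nX$ odd numbers. Hence

$$\sum_i(\ell_i)_+=X\qquad\text{whenever } nX\le R. \tag{3}$$

Let $e_j$ indicate acceptance of bet $j\le n$, and let $\bar e$ be the mean of the $e_j$. Then

$$\sum_{i\in A}\ell_i=\text{constant}+\frac1n\sum_{j=1}^n(e_j-\bar e+\sigma)\chi_j \tag{4}$$

for some $\sigma\in[0,2R/n]$ determined by $A$.

Suppose we start from $F=X$, with $nX\le R$ and $R$ much smaller than $n$. The bets replace the weight 1 on each $\chi_j$ by approximately $e_j-\bar e$. Accepting half of them halves the size of every weight, and accepting all or none nearly removes the weights. Whatever the agent does, weights of size near 1 survive on only a small minority of coordinates. In section 4 we use a code to disperse that minority.

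## 3 Generating Hard Problems

### 3.1 Binary Markov Decision Processes

A binary Markov Decision Process (BMDP) has finitely many states and actions, and each state $y$ has at most two successors. Action $a$ leads to successor $x$ with probability $P(y,x,a)$, and the transition earns $g(y,x)\in[0,1]$. The start state is $x_0$, the discount factor is $\alpha$, and $H:=1/(1-\alpha)\ge2$. The optimal value function $J^*$ takes values in $[0,H]$. Each state has a feature vector $\phi(x)\in\mathbb R^d$.

Two states are *$k$-related* if both can be reached from one state by paths of the same length $t\le k$. The features are *$k$-exact* if some $w^*$ satisfies

$$w^*\cdot[\phi(x)-\phi(x')]=J^*(x)-J^*(x')\qquad\text{for all $k$-related } x,x'.$$

The case $k=1$ concerns siblings. It implies that the ideal error function $E_2$ of [1, equation (9)] vanishes at $w^*$ under an optimal policy, and that greedy look-ahead with $w^*$ is optimal.

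An *$N$-query agent* knows $\alpha$, $k$, $x_0$, the successor graph and all feature vectors. It controls the process from $x_0$. Before or during the run it may query at most $N$ states of its choice, and a query at $y$ reveals $g(y,\cdot)$ and $P(y,\cdot,\cdot)$ exactly. It receives the same information free at the state it currently occupies. It may randomise, and its computation is unrestricted. Its *loss* is $J^*(x_0)$ minus its expected discounted reward.

One query suffices to simulate a transition. Lower bounds in this model therefore apply to any method trained on $N$ transitions, with or without resets.

### 3.2 The construction

Let a secret $s$ be drawn uniformly from a finite set $W$. Let $\mathcal L$ be a linear space of real functions on $W$, of dimension at most $d$, containing the constants. Let $\mathcal F\subset\mathcal L$ consist of functions bounded in absolute value by 1, contain 0, and be closed under multiplication by numbers in $[0,1]$.

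To each *guess* $b\in\{0,1\}^{t_1}$ we attach a score $Q_b\in\mathcal L$, bets $\ell_{b,1},\dots,\ell_{b,t_2}\in\mathcal L$, and an exceptional set $E_b\subset W$. We need three assumptions, with parameters $\eta,\beta\in(0,1]$.

**Assumption 1.** *For each $f\in\mathcal F$, the nodes of the complete binary tree of depth $t_1$ carry functions $F_x\in\mathcal L$ with $|F_x|\le3$. The root carries $f$, and each internal node carries the pointwise maximum of its children. Leaf $b$ carries $F_b=K(f,b)-1+Q_b$, where $K(f,b)$ is a constant and $K(0,b)=0$.*

**Assumption 2.** *For each $b$ we have $\Pr(s\in E_b)\le\eta$, and $\sum_i|\ell_{b,i}|\le1$ on $W$. Outside $E_b$,*

$$Q_b=\sum_i(\ell_{b,i})_+\le\tfrac12 .$$

**Assumption 3.** *For each $b$ and each set $A$ of bets, there is $f_{b,A}\in\mathcal F$ such that $\sum_{i\in A}\ell_{b,i}-\beta f_{b,A}$ is constant on $W$.*

**Proposition 1.** *Let $k,h\ge1$ be integers and put $L=t_1+(k-1)+t_2+h$. Suppose Assumptions 1–3 hold with $\beta\le\alpha^L$. Then there are deterministic two-action BMDPs $M_s$, $s\in W$, which differ only in their rewards and have $k$-exact features in $\mathbb R^d$, with the following property. If $(N+1)\eta\le\frac12$, every $N$-query agent has loss at least $\alpha^Lh/40$ on average over $s$.*

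*Proof.* The process is an endless sequence of rounds of $L$ transitions. A state records the function $f\in\mathcal F$ with which its round began, its position $t\in\{0,\dots,L-1\}$, and the choices made in the round. The first round has $f=0$. Each state $x$ is assigned a worth $F_x:W\to\mathbb R$, in four phases.

1. *Guessing.* The agent makes $t_1$ choices, forming $b$. The worths are those of Assumption 1.
2. *Waiting.* There are $k-1$ forced moves, with worth $F_b$.
3. *Betting.* The bets $\ell_{b,i}$ are offered in order, with worths given by (1). Let $A$ be the accepted set and $F_{\rm end}$ the final worth.
4. *Payment.* There are $h$ forced moves, along which the worth changes in equal increments from $F_{\rm end}$ to $\beta f_{b,A}$.

The last payment move enters position 0 of a new round, where the worth is rescaled to $\alpha^{-L}\beta f_{b,A}\in\mathcal F$. This function is determined by $(b,A)$, so there are finitely many states.

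In $M_s$, a payment move from position $t$ earns

$$\frac12+\frac{\alpha^{L-t}}{10}\left[F_{\rm end}(s)-\beta f_{b,A}(s)\right], \tag{5}$$

and every other move earns $\frac12$. Since $|F_{\rm end}|\le4$, all rewards lie in $[0,1]$.

*Optimal values.* For a state $x$ at position $t$, define

$$J(x)=\frac H2+\frac h{10}\,\alpha^{L-t}F_x(s). \tag{6}$$

Because of the rescaling, (6) gives the same number whether the first state of a round is treated as position 0 of that round or as position $L$ of the previous one. Thus, with maxima over the successors $x'$ of $x$,

$$J(x)-\alpha\max_{x'}J(x')=\frac12+\frac h{10}\,\alpha^{L-t}\Big[F_x(s)-\max_{x'}F_{x'}(s)\Big].$$

The bracket is zero in phases 1–3 and equals $[F_{\rm end}(s)-\beta f_{b,A}(s)]/h$ in phase 4. The right side is therefore the reward for leaving $x$. So $J$ solves the Bellman optimality equation, and $J=J^*$.

*Features.* Define $U_x=0$ at positions $t<t_1+k$. After $i$ bets let $U_x=-\sum_{i'\le i}(\ell_{b,i'})_+$, and after $i$ payment moves let $U_x=-(1-i/h)\sum_{i'}(\ell_{b,i'})_+$. In every case $F_x-U_x\in\mathcal L$.

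Two $k$-related states have the same position $t$. If $t\ge t_1+k$, their common ancestor lies in the same round at position at least $t_1$, so they have the same $b$. Hence $k$-related states always have the same $U_x$.

Fix a basis of $\mathcal L$, and let $\phi(x)$ be the coordinate vector of $\frac h{10}\alpha^{L-t}(F_x-U_x)$, padded with zeros if necessary. This does not depend on $s$. By (6) the features are $k$-exact, with $w^*$ the vector of basis functions evaluated at $s$.

*Loss.* By (1) and Assumptions 1–3, the reward (5) takes a single value for all $s\notin E_b$. Call this its *default* value. Fix the agent's random choices, and run it for its first $t_1$ moves with all queries answered by default values. This run does not depend on $s$. It involves at most $N+1$ guesses: those belonging to queried payment states, and the guess $b^\circ$ which the agent plays.

With probability at least $\frac12$, the secret lies outside all the corresponding exceptional sets. The true run then agrees with the default run for $t_1$ moves, and $Q_{b^\circ}(s)\le\frac12$.

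The loss is the expectation of

$$\sum_{t\ge0}\alpha^t\left[J^*(x_t)-g(x_t,x_{t+1})-\alpha J^*(x_{t+1})\right].$$

Every term is non-negative. On the event just described, the first $t_1$ terms sum to $\frac h{10}\alpha^L(1-Q_{b^\circ}(s))\ge\alpha^Lh/20$. □

## 4 Planning From Siblings

### 4.1 A code which disperses small sets

We use an expander code [13]. The matching argument for part (a) below is that of Feldman et al. [14], who used it to analyse linear programming decoding. Fix $\rho=2^{-21}$.

**Lemma 1.** *For every even $m\ge2$ there are $n\in[m/4,m]$ and an indexed family of subsets of $\{1,\dots,n\}$, called checks, with the following properties. Each check has at most 12 coordinates, each coordinate is in at most 6 checks, and:*

*(a) For every set $S$ of at most $\rho n$ coordinates, each $i\in S$ can be assigned a set $M(i)$ of four checks containing $i$. These sets are disjoint, and every coordinate $j$ lies in at most two checks of $\bigcup_{i\in S\setminus\{j\}}M(i)$.*

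*(b) The space of vectors in $\mathbb F_2^n$ which sum to zero on every check has a projection of dimension at least $|T|/4$ onto every set $T$ of coordinates.*

*Proof.* Give each of $m$ coordinates 6 sockets and each of $m/2$ checks 12 sockets. Match the sockets at random and merge repeated edges. Write $\Gamma(S)$ for the set of checks meeting $S$.

Let $|S|=v\le4\rho m$, and expose its $6v$ edges in turn. Each hits a previously hit check with conditional probability at most $72v/(6m-6v)\le24v/m$. If $|\Gamma(S)|<4v$, at least $2v$ edges do so. The probability that this happens for some $S$ of size $v$ is at most

$$\left(\frac{em}v\right)^v2^{6v}\left(\frac{24v}m\right)^{2v}\le\left(\frac{2^{17}v}m\right)^v\le4^{-v}.$$

These bounds sum to less than 1. We may therefore fix a graph with

$$|\Gamma(S)|\ge4|S|\qquad\text{whenever }|S|\le4\rho m. \tag{7}$$

Let $C_I$ be the space of binary vectors supported in $I$ which satisfy all checks. Choose $I$ to maximise $\dim C_I-|I|/4$. The full coordinate set gives at least $m/4$, so $n:=|I|\ge m/4$. Delete the coordinates outside $I$, which preserves (7). The projection of $C_I$ onto $T\subset I$ has dimension $\dim C_I-\dim C_{I\setminus T}$. By maximality this is at least $|T|/4$, proving (b).

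For (a), let $1\le|S|=v\le\rho n$. Let $S'$ consist of the coordinates outside $S$ which lie in at least three checks of $\Gamma(S)$. If $S'$ had $2v+1$ members, then these together with $S$ would meet at most $6v+3(2v+1)<4(3v+1)$ checks, contrary to (7). So $|S\cup S'|\le3v$.

By (7) and Hall's theorem, all members $i$ of $S\cup S'$ can be given disjoint sets $M(i)$ of four checks containing them. Such an $i$ lies in at most two checks outside $M(i)$. Any other coordinate lies in at most two checks of $\Gamma(S)$. □

### 4.2 The lower bound

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds whenever $\min\{d,H\}\ge1/c$ and $1\le k\le cH$. Every agent making at most $\exp(c\min\{d,H\})$ queries has loss at least $cH$ on some deterministic two-action BMDP with $k$-exact features in $\mathbb R^d$. This remains true if the agent knows the transitions.*

*Proof.* Put $\kappa=32/\rho$. Apply Lemma 1 with the largest even $m$ satisfying

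$$m\le2^{-67\kappa}d\qquad\text{and}\qquad(\kappa+2)m\le\rho H/4 .$$

Then $n=\Omega(\min\{d,H\})$. Let $\Sigma=\mathbb F_2^\kappa$, and let $W$ consist of the words in $\Sigma^n$ which sum to zero on every check. A uniform member of $W$ is a list of $\kappa$ independent uniform binary codewords.

Let $\Lambda(j)$ consist of $j$ and the coordinates sharing a check with it, so that $|\Lambda(j)|\le67$. Let $\mathcal L$ be spanned by the functions which depend only on the symbols in a single $\Lambda(j)$. Its dimension is at most $2^{67\kappa}n\le d$.

Call $G:\Sigma^n\to\mathbb R$ *admissible* if:

- it is a sum of terms, each depending on one coordinate or on the coordinates of one check;
- changing one symbol changes it by at most $1/n$;
- $G(0)=0$.

In particular $|G|\le1$. Let $\mathcal F$ consist of the restrictions to $W$ of admissible functions.

*Assumption 1.* Given $f$, fix an admissible $G$ restricting to it, taking $G=0$ for $f=0$. The agent spells out a word $b\in\Sigma^n$ in $t_1=\kappa n$ binary choices. Let $\chi_j=\mathbf 1[s_j=b_j]$, and let $Q_b=X$ be the mean of the $\chi_j$. Give leaf $b$ the worth

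$$F_b(s)=G(b)-\tfrac1n\,\#\{j:b_j\ne s_j\}=G(b)-1+X,$$

and give each other node the maximum over the leaves below it. All worths lie in $[-2,1]$.

Changing a wrong symbol $b_j$ to $s_j$ gains $1/n$ and costs at most $1/n$ in $G$. So the maximum is attained by copying from $s$ every symbol which has not been started. At the root this gives $G(s)=f(s)$. While symbol $j$ is being spelt out, it gives

$$\max_{b_j}\Big[G(b_1,\dots,b_j,s_{j+1},\dots,s_n)-\tfrac1n\,\#\{i\le j:b_i\ne s_i\}\Big],$$

where $b_j$ ranges over the completions of that symbol. Terms not involving coordinate $j$ come out of the maximum, and lie in $\mathcal L$. What remains depends only on the symbols of $s$ in $\Lambda(j)$. Hence every worth lies in $\mathcal L$.

*Assumption 2.* Use the bets (2) with $R=\lfloor\rho n/4\rfloor$, so that $t_2\le2n$. They lie in $\mathcal L$, and their absolute values sum to at most $2X(1-X)+2R/n\le1$. Let $E_b=\{nX>R\}$. Outside $E_b$, the required identity is (3), and $X\le\frac12$.

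If $s\in E_b$, then $s$ agrees with $b$ on some set of $R+1>\rho n/4$ coordinates. Lemma 1(b) gives

$$\Pr(s\in E_b)\le2^n\,2^{-\kappa\rho n/16}=2^{-n}=:\eta .$$

*Assumption 3.* Take $\beta=1-\rho/2$. By (4), the accepted bets sum to a constant plus $\frac1n\sum_ja_j\chi_j$, where $a_j=e_j-\bar e+\sigma$ and $0\le\sigma\le\rho/2$. If $\rho\le\bar e\le1-\rho$, every $|a_j|$ is at most $\beta$. The sum is then a constant plus $\beta$ times an admissible function.

Otherwise, let $S$ be the set on which $e_j$ takes its less common value. Then $|S|<\rho n$, with $|a_j|\le1+\rho/2$ on $S$ and $|a_j|\le3\rho/2$ elsewhere. For each $i\in S$, substitute

$$\chi_i=\frac14\sum_{C\in M(i)}\mathbf 1\Big[\sum_{j\in C\setminus\{i\}}s_j=b_i\Big],$$

which is an identity on $W$. Regard the resulting expression as a function on all of $\Sigma^n$. By Lemma 1(a), each symbol occurs in at most two of the new terms. Changing one symbol therefore changes the function by at most

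$$\frac1n\left[\frac{3\rho}2+\frac24\Big(1+\frac\rho2\Big)\right]\le\frac\beta n .$$

Again it is a constant plus $\beta$ times an admissible function.

Finally, let $k\le\rho H/8$ and $h=\lceil\rho H/8\rceil$. Then $L\le\rho H/2$, so $\alpha^L\ge1-L/H\ge\beta$. By Proposition 1, an agent with $N+1\le2^{n-1}$ has loss at least $\rho H/640$ on some $M_s$. □

In these processes both moves from a state earn the same reward, so the optimal policy simply takes the sibling with the larger $w^*\cdot\phi$. The whole difficulty is in finding suitable weights. Two standard exhaustive methods show that the exponent cannot be much improved.

**Proposition 2.** *For $0<\varepsilon\le\frac12$, loss at most $\varepsilon H$ can be attained on every BMDP with 1-exact features using $\exp\big(O(\min\{d\log(H/\varepsilon),\,H\log(1/\varepsilon)\})\big)$ queries.*

*Proof.* Let $T=\lceil H\ln(1/\varepsilon)\rceil$. Fewer than $2^T$ queries determine an optimal policy for the first $T$ steps, and its loss is at most $\alpha^TH\le\varepsilon H$.

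Alternatively, let $\|w\|$ be the maximum of $|w\cdot[\phi(x)-\phi(x')]|$ over sibling pairs. This is a seminorm with $\|w^*\|\le H$. By the usual volume bound, its ball of radius $H$ has an $\varepsilon/2$-net of at most $(1+4H/\varepsilon)^d$ points. The net point nearest $w^*$ misjudges the difference between two actions by at most $\varepsilon/2$, so its greedy policy has loss at most $\varepsilon H/2$.

Using truncated simulations and Hoeffding's inequality, estimate the values of all the net's greedy policies to within $\varepsilon H/8$, with total failure probability $\varepsilon/4$. This takes $(H/\varepsilon)^{O(d)}$ queries. Following the apparently best policy gives loss at most $\varepsilon H$. □

## 5 Planning From More Distant Relatives

Theorem 1 shows that relatives are of little help until $k$ is of order $H$. We now determine how much they help beyond that point.

### 5.1 An algorithm

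The upper bound adapts TensorPlan [9]. Let $S_t$ be the set of states reachable from $x_0$ in exactly $t$ steps. For $\theta=(w,c_0,\dots,c_k)$, $t\le k$ and $x\in S_t$, define

$$V_\theta(x,t)=w\cdot\phi(x)+c_t .$$

All members of $S_t$ are $k$-related. So if the features are $k$-exact, some $\theta^*$ gives $V_{\theta^*}(x,t)=J^*(x)$ throughout.

At a state $y$, let $a^+$ and $a^-$ be actions giving the first successor its largest and smallest probability. One of them is optimal, since the value of an action is affine in that probability. For $t<k$ and $y\in S_t$, define the residuals

$$\delta^\pm_{y,t}(\theta)=V_\theta(y,t)-\sum_xP(y,x,a^\pm)\left[g(y,x)+\alpha V_\theta(x,t+1)\right].$$

Their product is a polynomial of degree at most 2 in $\theta$ which vanishes at $\theta^*$. Let $\mu_\theta$ be the policy which, at each time $t<k$, takes one of $a^\pm$ with zero residual. If there is none, we say that $\mu_\theta$ *fails*. After failure or time $k$ it acts arbitrarily. Put $D=\binom{d+k+3}2+1$.

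**Algorithm 1**

1. Let $\Theta$ be the set of $\theta$ with $0\le V_\theta(x,t)\le H$ for all $t\le k$ and $x\in S_t$.
2. Choose $\theta\in\Theta$ with $V_\theta(x_0,0)$ within $\alpha^kH$ of its supremum over $\Theta$.
3. Simulate $\lceil\alpha^{-k}\ln(D\alpha^{-k})\rceil$ runs of $\mu_\theta$, each of $k$ steps.
4. If a run fails at $(y,t)$, intersect $\Theta$ with the zero set of $\delta^+_{y,t}\delta^-_{y,t}$ and return to step 2. Otherwise follow $\mu_\theta$.

**Proposition 3.** *On any BMDP with $k$-exact features, Algorithm 1 makes at most $Dk\lceil\alpha^{-k}\ln(D\alpha^{-k})\rceil$ queries and has loss at most $4\alpha^kH$.*

*Proof.* The vector $\theta^*$ is never removed. Each polynomial added in step 4 is non-zero at a point where all earlier ones vanish, so these polynomials are linearly independent. They lie in a space of dimension $D-1$. Hence step 3 is executed at most $D$ times.

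Except with probability $\alpha^k$, the policy finally adopted has failure probability at most $\alpha^k$. For such a policy, let $\tau$ be the smaller of $k$ and the time of failure. The residuals vanish before $\tau$, so

$$V_\theta(x_0,0)=\mathbb E\Big[\sum_{t<\tau}\alpha^tg(x_t,x_{t+1})+\alpha^\tau V_\theta(x_\tau,\tau)\Big]\le J^{\mu_\theta}(x_0)+2\alpha^kH .$$

Step 2 gives $V_\theta(x_0,0)\ge J^*(x_0)-\alpha^kH$. The exceptional event adds at most $\alpha^kH$ to the loss. □

### 5.2 A matching lower bound

Up to the factor 4, Algorithm 1 has the guarantee of an exhaustive search to depth $k$. One might hope that the features could also be used to see beyond that depth. In general they cannot.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $H\ge1/c$ and $k\ge1$. Every agent making at most $e^{cH}$ queries has loss at least $c\,\alpha^kH$ on some deterministic two-action BMDP with $k$-exact features of dimension at most $(H+1)^{8+k/H}$.*

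*Proof.* We need a much smaller $\beta$ than before, and obtain it from polynomial features. Let $r$ be the least odd integer with $r\ge6+k/H$, and put

$$R=\lfloor H/16\rfloor,\quad n=16R,\quad B=2n+R,\quad q(y)=(y/B)^r,\quad\gamma=\tfrac12q'(B/2).$$

Let $W=\{-1,1\}^n$, and let $\mathcal L$ consist of the polynomials of degree at most $r$. Its dimension is at most $(n+1)^r\le(H+1)^{8+k/H}$. Let $\mathcal F=\{s\mapsto u\cdot s:\|u\|_\infty\le\gamma\}$. These functions are bounded by $n\gamma\le1$.

*Assumption 1.* The agent guesses $s_1,\dots,s_n$ in order, four times over, so $t_1=4n$. After $t$ guesses, let $Z_t$ be the number that were wrong. Let $z_t$ be $s$ with its first $\min\{t,n\}$ coordinates replaced by the first-pass guesses. For $f(s)=u\cdot s$, assign the worth

$$F=u\cdot z_t+q(B-Z_t)-1 .$$

Both $z_t$ and $Z_t$ are affine in $s$, and $|B-Z_t|\le B$. So $F\in\mathcal L$ and $|F|\le3$.

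A correct guess leaves $F$ unchanged. In the first pass $B-Z_t\ge B/2$, so a wrong guess lowers the second term by at least $2\gamma$ and raises the first by at most $2\gamma$. In later passes the first term is constant, and a wrong guess lowers the second because $r$ is odd. Each node therefore carries the maximum of its children. The root carries $f$, and the leaves have the required form with $Q_b=q(Y)$, where $Y=B-Z_{4n}$.

*Assumption 2.* We have $Y=R+a\cdot s$, where $a_j\in[-2,2]$ is half the sum of the four guesses of $s_j$. Let $E_b=\{|a\cdot s|>R\}$. By Hoeffding's inequality its probability is at most $\eta:=2e^{-n/2048}$. Outside $E_b$ we have $Y\in\{0,\dots,2R\}$ and $q(Y)\le\frac12$.

Let $T_i$ be the tangent line to $q$ at $i$, so that $T_0=0$. Offer the bets

$$\ell_i=T_i(Y)-T_{i-1}(Y),\qquad1\le i\le2R .$$

Since $q$ is strictly convex on $[0,\infty)$, each $\ell_i$ is an increasing affine function of $Y$ with its root in $[i-1,i]$. Outside $E_b$, therefore,

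$$\sum_i(\ell_i)_+=\sum_{i\le Y}\ell_i=T_Y(Y)=q(Y).$$

The slopes sum to $q'(2R)$, and $Y$ is always within $B$ of every root. Hence $\sum_i|\ell_i|\le Bq'(2R)\le r\,16^{1-r}\le1$.

*Assumption 3.* Any set of bets sums to a constant plus $\sigma\,a\cdot s$, with $0\le\sigma\le q'(2R)$. Moreover

$$\|\sigma a\|_\infty\le2q'(2R)=4(4R/B)^{r-1}\gamma\le2^{5-3r}\gamma ,$$

so we may take $\beta=2^{5-3r}$.

Put $h=\lceil H\rceil$, so that $L\le6H+k$. Since $\alpha^H\ge\frac14$,

$$\alpha^L\ge2^{-12}\alpha^k\ge2^{-12-2k/H}\ge\beta .$$

By Proposition 1, an agent with $N+1\le e^{n/2048}/4$ has loss at least $2^{-12}\alpha^kH/40$ on some $M_s$. □

For $k=o(H^2/\log H)$ and $d$ as in Theorem 2, any fixed polynomial in $d$, $H$, $k$ and $\alpha^{-k}$ is $e^{o(H)}$. In this range, the least worst-case loss attainable with polynomially many queries is therefore $\Theta(\alpha^kH)$.

### 5.3 Comparison with Differential Training and earlier bounds

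Differential training [2] aims to fit the difference between every pair of states. Features which can do this for $J^*$ are $k$-exact for all $k$. Taking $k=\lceil H\ln(4/\varepsilon)\rceil$ in Proposition 3 then gives loss $\varepsilon H$ with $\mathrm{poly}(d,H,1/\varepsilon)$ queries.

Weaver and Baxter show that pairs which are never siblings can mislead an approximator that is too small. Theorem 1 shows what is lost by giving up those pairs: they supply the equations against which a candidate weight vector can be tested.

The lower bounds of [11, 12] assume linear optimal values or action values, and use many actions. That of [11] is $2^{\Omega(\min\{d,H\})}$, with exponentially many actions. That of [12] is $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$, with about $\min\{d^{1/4},H^{1/2}\}$ actions and a finite horizon $H$. With two actions and deterministic transitions, either of their assumptions permits polynomially many queries [9, 12]. Theorem 1 obtains the full exponent $\min\{d,H\}$ in that same two-action deterministic setting, once only sibling differences are represented.

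## 6 Conclusion

Sibling differences are enough to express an optimal policy, but not to find one efficiently. With $d\ge H$ features representing them exactly, a small fixed relative loss requires $2^{\Theta(H)}$ queries in the worst case, just as it does with no features. Exactness over $k$ generations provides the guarantee of a depth-$k$ search at polynomial query cost, and in general no more.

These are worst-case results for infinite-horizon discounted problems, and the constant in Theorem 1 is extremely small. Algorithm 1 is efficient in queries, and we make no claim about its running time. For $d$ much smaller than $H$, a factor of $\log H$ remains between the exponents of Theorem 1 and Proposition 2.
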